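# A Square-Root Law for Choice Paralysis under Sampling Protocols in Stable Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the worst-case time to approximate equilibrium in stable games grows with the number $n$ of strategies. We consider *sampling protocols*: memoryless rules with locally Lipschitz rates, independent of $n$ and of strategy labels, under which a player inspects a fixed number of random players and random strategies. For every such protocol there is a constant $L$ such that, for all large $n$, some $L$-bounded, $L$-Lipschitz stable game and some initial state keep the Nash gap at least $1/4$ for a time of order $\sqrt n$. This order is optimal. For each $\epsilon$, one protocol combining imitation, mutation and anticonformity reaches gap $\epsilon$ in time $O(\epsilon^{-1}\sqrt n\log(L/\epsilon))$, for every $L$, every such game and every initial state. The main step is a rigidity theorem: a protocol that lets a rare good strategy spread, and whose growth rates are not affine in payoffs, has a periodic orbit in some strongly stable game.

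## I. Introduction

Evolutionary games describe large populations whose members revise their strategies by simple rules. Much of their convergence theory concerns *stable* games, also called monotone or contractive games, which include symmetric zero-sum games and congestion games with increasing costs [2], [3]. Passivity arguments show that many dynamics approach equilibrium in such games, with finitely or infinitely many strategies [4], [5].

Anderson [1] observed that convergence for each finite number $n$ of strategies is not enough, because the dynamics may slow down as $n$ grows. That paper calls this *choice paralysis*. It shows that convergence uniform in $n$, called *choice mobility*, makes finite approximations of an infinite-strategy game reliable in the long run, and that paralysis occurs when switching rates vanish. This leaves a design question. Can a better revision rule remove paralysis, and if not, how much slowdown is unavoidable?

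Imitation is the natural remedy, since it spreads a rare good strategy exponentially fast. For routing games, Fischer, Räcke and Vöcking [6] showed that combining it with exploration avoids the slowness of static sampling. For two-player zero-sum games, Abe, Sakamoto and Iwasaki [7], building on [8], proved exponential convergence of the replicator–mutator dynamics. Their time constant is of order $n$ when the limit puts constant mass on one strategy. Algorithms that store a weight for every strategy achieve logarithmic dependence on $n$ in zero-sum games [9], but a player who sees a small sample cannot run them. We know of no earlier bound on convergence time that covers all rules based on small samples.

### A. Contributions

Our results concern the sampling protocols of Definition 1. These are memoryless, use a fixed sample size, and do not depend on $n$ or on strategy labels.

1. For each accuracy, we give a protocol that reaches approximate equilibrium in time $O(\sqrt n)$ in all stable games with uniformly bounded and Lipschitz payoffs (Theorem 1).
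2. We prove that every protocol needs time $\Omega(\sqrt n)$ in some such games, from some initial states (Theorem 2). The payoff bound and Lipschitz constant of these games may depend on the protocol, but not on $n$.
3. We prove that a protocol that spreads a rare good strategy, and responds to payoffs in a non-affine way, cycles in some strongly stable game (Theorem 3).
4. We deduce that choice mobility toward approximate equilibria, over all such sequences of games, is achievable exactly when revision clocks are accelerated by a factor of order at least $\sqrt n$ (Corollary 1).
5. We show that time $O(\log^2 n)$ suffices in bounded Lipschitz potential games (Proposition 1). The lower bound is therefore not simply the cost of finding a good strategy.

Several ingredients have precedents. Imitation based on several observations was studied in cyclic games by Hofbauer and Schlag [10], and imitation favoring rare strategies by Mertikopoulos and Viossat [11]. Our upper bound starts from the relative entropy computation of [7]. The uses of nonlinear growth under fluctuating payoffs [12] and of duplicated strategies [13] come from work on dominated strategies. All proofs appear in the appendix.

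## II. Evolutionary Games with Sampling Protocols

A population state is a point $x$ of the probability simplex $\Delta^{n-1}\subset\mathbb R^n$, and a game is a map $F\colon\Delta^{n-1}\to\mathbb R^n$. The game is *stable* if
$$(x-y)^\top(F(x)-F(y))\le 0\quad\text{for all }x,y,$$
and *strongly stable* if the left side is at most $-c\|x-y\|_2^2$ for some $c>0$. For $L\ge1$, the game is *$L$-regular* if
$$\|F(x)\|_\infty\le L,\qquad \|F(x)-F(y)\|_\infty\le L\|x-y\|_1\quad\text{for all }x,y.$$
For instance, a matrix game with entries in $[-L,L]$ is $L$-regular. The *Nash gap* is
$$\operatorname{Gap}(x)=\max_iF_i(x)-x^\top F(x).$$
It vanishes exactly at Nash equilibria. In an $L$-regular game it is $3L$-Lipschitz in $\|\cdot\|_1$.

A revising player inspects $k$ random players and $k$ uniformly random strategies. She sees their payoffs and which of the strategies coincide, and she may switch to any of them.

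**Definition 1.** A *sampling protocol* consists of an integer $k\ge1$ and locally Lipschitz functions $r_l(\cdot,\pi)\colon\mathbb R^{2k+1}\to\mathbb R_+$, indexed by $l\in\{1,\dots,2k\}$ and by partitions $\pi$ of $\{0,\dots,2k\}$. It is *payoff-only* if these functions do not depend on $\pi$.

Fix a state $x$ and a payoff vector $\rho$. Draw $I_0,\dots,I_k$ from $x$ and $I_{k+1},\dots,I_{2k}$ uniformly from $\{1,\dots,n\}$, all independently. Here $I_0$ is the reviser's own strategy. Let $\Pi$ be the partition that records which $I_l$ are equal. The reviser switches to $I_l$ at rate $R_l=r_l(\rho_{I_0},\dots,\rho_{I_{2k}},\Pi)$. With $e_i$ the standard basis vectors, the mean dynamics are
$$\dot x=v(x,F(x)),\qquad v(x,\rho)=\mathbb E\sum_{l=1}^{2k}R_l\,(e_{I_l}-e_{I_0}).\tag{1}$$
For Lipschitz $F$, solutions are unique and stay in the simplex. The map $v$ commutes with relabelings of the strategies. We impose no monotonicity or rationality condition on the rates.

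**Example 1.** Take $k=1$ and write $u_0,u_1,u_2$ for the observed payoffs. The rates $r_1=(u_1-u_0)_+$, $r_2=0$ give the replicator dynamics. Changing $r_2$ to a constant $\tau>0$ gives the replicator–mutator dynamics. The rates $r_1=0$, $r_2=(u_2-u_0)_+$ give the Smith dynamics with uniform reference measure, normalized as in [1].

**Remark 1.** The dynamics of [1] with a fixed uniform reference measure and rates bounded by $M$, such as the Brown–von Neumann–Nash dynamics, satisfy $\dot x_1\le M/n$. They need time of order $n$ even in the constant game $F\equiv e_1$. This argument fails once players can imitate.

## III. The Square-Root Law

### A. Upper Bound

Fix $\tau>0$. The *anticonformist protocol* has $k=2$ and
$$r_1=(u_1-u_0)_++\tau\mathbf 1\{I_2=I_0\},\qquad r_3=\tau,\qquad r_2=r_4=0.$$
Players imitate in proportion to payoff gains and occasionally experiment. They also become more willing to imitate after meeting someone who shares their strategy. The dynamics (1) become
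$$\dot x_i=x_i\big(F_i(x)-x^\top F(x)\big)+\tau x_i\big(\|x\|_2^2-x_i\big)+\tau\Big(\frac1n-x_i\Big).\tag{2}$$

**Theorem 1.** *In every Lipschitz stable game, (2) has a unique rest point $z$, and $\operatorname{Gap}(z)\le2\tau$. Every solution satisfies*
$$\|x(t)-z\|_1\le\sqrt8\,\exp\Big(-\frac{\tau t}{2\sqrt n}\Big).$$
*In particular, if the game is $L$-regular, $\epsilon\in(0,1)$ and $\tau=\epsilon/4$, then $\operatorname{Gap}(x(t))<\epsilon$ for all $t\ge 8\epsilon^{-1}\sqrt n\,\log(18L/\epsilon)$.*

Mutation damps oscillations of rare strategies, and anticonformity damps those of common strategies. The two effects balance at shares of order $n^{-1/2}$.

### B. Lower Bound

To analyze an arbitrary protocol, consider a population spread thinly over many strategies, while nearly all available strategies pay $0$. Let $\alpha\in\mathcal P([0,2])$ be the distribution of payoffs among players. Let $U_0,\dots,U_k$ be independent with law $\alpha$, and set $U_{k+1}=\dots=U_{2k}=0$. Write $\bar R_l=r_l(U_0,\dots,U_{2k},\pi_0)$, where $\pi_0$ is the partition into singletons.

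**Definition 2.** The *growth function* of the protocol is
$$G(u,\alpha)=\sum_{l=1}^{k}\mathbb E[\bar R_l\mid U_l=u]-\sum_{l=1}^{2k}\mathbb E[\bar R_l\mid U_0=u],\qquad u\in[0,2],$$
where conditioning means substituting $u$ for the indicated variable. The protocol is *affine* if $G(\cdot,\alpha)$ is affine on $[0,2]$ for every $\alpha$.

With $\delta_0$ the Dirac measure at $0$, the number $G(1,\delta_0)$ is the growth rate of a rare strategy paying $1$ in a population earning $0$.

**Theorem 2.** *For every sampling protocol there exist $L\ge1$ and $c>0$ with the following property. For every sufficiently large $n$, there are an $L$-regular stable game with $n$ strategies and a solution of (1) such that*
$$\operatorname{Gap}(x(t))\ge\tfrac14\quad\text{for all }t\in[0,c\sqrt n].$$
*If the protocol is payoff-only, and either $k=1$ or $G(1,\delta_0)\ne0$, then $\sqrt n$ may be replaced by $n$.*

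Thus, for each $\epsilon\le1/4$, one protocol reaches a gap below $\epsilon$ in time $O(\sqrt n)$ for every $L$, and no protocol does so in time $o(\sqrt n)$ for every $L$.

The proof has three cases. If $G(1,\delta_0)\le0$, the protocol is slow in a constant game. If $G(1,\delta_0)>0$ and the protocol is affine, it is slow in rock–paper–scissors with $\sqrt n$ copies of each action. The remaining protocols need not converge at all.

**Theorem 3.** *Suppose that a sampling protocol is not affine and has $G(1,\delta_0)>0$. Then there is $L\ge1$ such that, for every sufficiently large $n$, some $L$-regular strongly stable game with $n$ strategies has a nonconstant periodic solution of (1) along which $\operatorname{Gap}\ge\frac14$.*

To prove this, we first drive the population with periodic payoff signals. The nonlinearity of $G$ lets us choose signals for which the resulting state–payoff pairs form a monotone set. We then extend that set to a game.

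**Remark 2.** The games of Theorem 3 are in general nonlinear, and $L$ depends on the protocol. We therefore do not exclude faster protocols designed for one known value of $L$. The initial states are worst-case, and we do not claim that the periodic orbits attract. In the other two cases of Theorem 2, the games are affine in $x$ and $L=2$.

### C. The Cost of Choice Mobility

Following [1], trajectories $x_n\colon[0,\infty)\to\Delta^{n-1}$ with limits $\bar x_n$ are *choice-mobile* if $\sup_n\|x_n(t)-\bar x_n\|_1\to0$ as $t\to\infty$. Suppose that all rates in the $n$-strategy game are multiplied by a clock speed $c_n>0$.

**Corollary 1.** *Fix $\epsilon\in(0,\frac14)$ and clock speeds $(c_n)$. The following are equivalent.*

1. *Some sampling protocol, run at these speeds, yields choice-mobile trajectories with $\operatorname{Gap}(\bar x_n)\le\epsilon$, for every $L$, every sequence of $L$-regular stable games $F_n$ on $\Delta^{n-1}$, and all initial states.*
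2. *$\inf_n c_n/\sqrt n>0$.*

**Remark 3.** These sequences include the finite restrictions of any stable infinite-strategy game that is Lipschitz in the sense of [1, Proposition 1]. The hard sequences of Theorem 2 are not claimed to be restrictions of a single such game.

### D. Potential Games

The next result, in the spirit of [6], shows that polynomial paralysis can be avoided when the game has a potential.

**Proposition 1.** *Take $k=1$ and $r_l=(u_l-u_0)_+$ for $l=1,2$. Let $n\ge2$ and $\epsilon>0$, and let $F=\nabla\Psi$ be an $L$-regular game with a $C^1$ potential $\Psi$. Then every solution of (1) has $\operatorname{Gap}(x(t))<\epsilon$ at some time $t\le6400L^3\epsilon^{-4}\log^2(2n)$.*

## IV. Example

We compare three protocols with the same small mutation rate $\tau$, and ask when they reach a gap below $1/4$.

The replicator–mutator protocol is payoff-only with $k=1$, and
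$$G(u,\alpha)=u-\int u'\,d\alpha(u')-\tau.$$
Theorem 2 gives worst-case time $\Omega(n)$. A matching $O(n)$ bound is noted at the end of the proof of Theorem 1.

The anticonformist protocol has the same growth function, yet its worst-case time is $\Theta(\sqrt n)$. The gain comes entirely from noticing when another player uses one's own strategy.

Finally, replace proportional imitation by the Fermi rule $r_1=(1+e^{\beta(u_0-u_1)})^{-1}$ with $\beta>0$. Then
$$G(u,\delta_0)=\tanh(\beta u/2)-\tau.$$
If $\tau<\tanh(\beta/2)$, Theorem 3 shows that the worst-case time is infinite for large $L$ and $n$. Adding anticonformity does not help, because it leaves $G$ unchanged.

## Appendix: Proofs

### A. Proof of Theorem 1

For small $h>0$, the map $x\mapsto x+hv(x,F(x))$ sends the simplex into itself. Brouwer's theorem therefore gives a rest point $z$. Since $\dot x_i\ge\tau/n-Cx_i$ for some $C$, both $z$ and every $x(t)$ with $t>0$ are interior.

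In the interior, (2) reads $\dot x_i=x_i(P_i(x)-x^\top P(x))$, where
$$P_i(x)=F_i(x)-\tau x_i+\frac{\tau}{nx_i}.$$
All coordinates of $P(z)$ equal $z^\top P(z)$. Hence
$$F_i(z)-z^\top F(z)=\tau\Big(1+z_i-\|z\|_2^2-\frac1{nz_i}\Big)\le2\tau.$$

Let $V=\sum_iz_i\log(z_i/x_i)$. Stability and the arithmetic–geometric mean inequality give
$$\begin{aligned}\dot V&=(x-z)^\top(P(x)-P(z))\\&\le-\tau\sum_i(x_i-z_i)^2\Big(1+\frac1{nx_iz_i}\Big)\le-\frac{2\tau}{\sqrt n}\sum_i\frac{(x_i-z_i)^2}{\sqrt{x_iz_i}}.\end{aligned}\tag{3}$$
By the Jensen and Cauchy–Schwarz inequalities, the last sum satisfies
$$\sum_iz_i\sqrt{z_i/x_i}+\sum_ix_i\sqrt{x_i/z_i}-2\sum_i\sqrt{x_iz_i}\ \ge\ e^{V/2}+1-2.$$
Thus $w=1-e^{-V/2}$ obeys $\dot w\le-\tau w/\sqrt n$. Since $w\le1$, we obtain $w(t)\le e^{-\tau t/\sqrt n}$, including from boundary initial states.

Jensen's inequality also gives $\sum_i\sqrt{x_iz_i}\ge e^{-V/2}=1-w$. Therefore
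$$\|x-z\|_1^2\le\sum_i(\sqrt{x_i}-\sqrt{z_i})^2\sum_i(\sqrt{x_i}+\sqrt{z_i})^2\le8w.$$
This proves the rate and the uniqueness of $z$. The final claim follows because the gap is $3L$-Lipschitz and $3\sqrt8<9$.

Without anticonformity, the summand $1$ is absent from (3). Since $x_iz_i\le\sqrt{x_iz_i}$, the argument then works with $\tau/n$ in place of $2\tau/\sqrt n$. This gives the $O(n)$ bound used in Section IV. ∎

### B. Reduction to the Growth Function

Let $d_{\rm BL}$ be the bounded-Lipschitz metric on $\mathcal P([0,2])$. The rates are bounded and Lipschitz on $[0,2]^{2k+1}$. Changing one sampled variable at a time shows that $G$ is Lipschitz in $(u,\alpha)$. If $\alpha$ is a mixture of finitely many fixed measures, then $G(u,\alpha)$ is a polynomial of degree at most $k$ in the weights. Moreover,
$$\int G(u,\alpha)\,d\alpha(u)=-\sum_{l>k}\mathbb E\bar R_l\le0.\tag{4}$$

**Lemma 1.** *Let $\rho\in[0,2]^n$ vanish outside a set $A$, and let $\alpha=\sum_ix_i\delta_{\rho_i}$. For a constant $C$ depending only on the protocol, $-Cx_i\le v_i(x,\rho)\le C(x_i+1/n)$ and*
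$$|v_i(x,\rho)-x_iG(\rho_i,\alpha)|\le C\Big[x_i\Big(\|x\|_\infty+\frac{|A|}n\Big)+\frac1n\Big].$$
*For payoff-only protocols, the term $\|x\|_\infty$ can be omitted.*

*Proof.* From (1),
$$v_i=x_i\Big(\sum_{l=1}^k\mathbb E[R_l\mid I_l=i]-\sum_{l=1}^{2k}\mathbb E[R_l\mid I_0=i]\Big)+\frac1n\sum_{l>k}\mathbb E[R_l\mid I_l=i].$$
This gives the first bounds. In each expectation inside the parentheses, any given pair of draws coincides with probability at most $\|x\|_\infty$. Some uniform draw lies in $A$ with probability at most $k|A|/n$. Outside these events, $R_l=\bar R_l$ with $U_j=\rho_{I_j}$ for $j\le k$. Coincidences do not affect a payoff-only protocol. ∎

Below, strategies outside $A$ are called *idle*. They always start with equal shares, which remain equal by symmetry and uniqueness of solutions.

### C. Proof of Theorem 3

For bounded measurable $1$-periodic functions $f,g$ and $h\in(0,\frac12]$, define
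$$\begin{aligned}\langle f,g\rangle_h&=\frac1{h^2}\int_0^1\big(f(\theta+h)-f(\theta)\big)\big(g(\theta+h)-g(\theta)\big)\,d\theta\\&=\frac1{h^2}\int_0^1f(\theta)\big(2g(\theta)-g(\theta+h)-g(\theta-h)\big)\,d\theta.\end{aligned}$$
This form is symmetric. It vanishes when one argument is constant, or when one is odd and the other even. For $C^1$ functions,
$$|\langle f,g\rangle_h|\le\|f'\|_\infty\|g'\|_\infty,\qquad\lim_{h\to0}\langle f,g\rangle_h=\int_0^1f'g'.\tag{5}$$

*a) A payoff distribution.* Given $s\in[0,1]$ and $\nu\in\mathcal P([0,2])$, write
$$\alpha_0=(1-s)\delta_0+s\nu,\qquad\phi=G(\cdot,\alpha_0),\qquad\Phi(u)=\int_0^u\phi.$$
We find $s\in(0,\frac14)$ and $\nu$ such that
$$\int\phi\,d\nu>0,\qquad\int\Phi\phi\,d\nu>0,\qquad\phi\text{ is not affine}.\tag{6}$$

First let $s=0$, so that $\phi(1)>0$. If $\Phi(1)>0$, then $\nu_0=\delta_1$ satisfies both inequalities. Otherwise $\Phi(0)\ge\Phi(1)>\min_{[0,1]}\Phi$. Apply the mean value theorem between a minimizer and the last earlier point at which $\Phi$ equals $\Phi(1)$. This gives $u$ with $\phi(u)<0$ and $\Phi(u)<\Phi(1)$. Choose $p\in(0,1)$ so that $\nu_0=p\delta_1+(1-p)\delta_u$ has $\int\phi\,d\nu_0=0$. Then
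$$\int\Phi\phi\,d\nu_0=p\,\phi(1)\big(\Phi(1)-\Phi(u)\big)>0,$$
and a slight increase of $p$ gives both inequalities.

Next choose $\alpha^*$ for which some second difference of $G(\cdot,\alpha^*)$ is nonzero, and take $\nu=(1-t)\nu_0+t\alpha^*$. The same second difference of $\phi$ is a polynomial in $(s,t)$ that is nonzero at $(1,1)$. It is therefore nonzero at arbitrarily small positive $(s,t)$. There the two inequalities persist by continuity, so (6) holds. Fix this $s$.

The conditions (6) are weakly open in $\nu$. We may thus assume that $\nu$ is the law of $g(\theta)$, for $\theta$ uniform on $[-\frac12,\frac12]$, where $g\colon\mathbb R\to[0,2]$ is even and $C^1$, vanishes outside that interval, and has $g(0)=2$. Indeed, such functions approximate in $L^1$ the quantile function of $\nu$ evaluated at $1-2|\theta|$.

*b) The first signal.* By (4), $(1-s)\phi(0)+s\int\phi\,d\nu\le0$, and so $\phi(0)<0$. For $q\in[0,1-s)$, let $f_1^q$ be the $1$-periodic function equal to $g((1-q)\theta/s)$ on $[-\frac12,\frac12]$. It is even and $C^1$, and
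$$q\delta_0+(1-q)\operatorname{Law}(f_1^q)=\alpha_0.\tag{7}$$
Its mean growth rate is
$$B_1(q)=\int_0^1\phi(f_1^q)=\frac{s\int\phi\,d\nu+(1-s-q)\phi(0)}{1-q}.$$
The numerator is affine and strictly increasing in $q$. It is nonpositive at $0$ and positive at $1-s$. Let $q_0\in[0,1-s)$ be its zero, and fix $q_+\in(q_0,1-s)$.

Put $\bar f_1=f_1^{q_0}$ and $\bar Y_1(\theta)=\int_0^\theta\phi(\bar f_1)$, which is periodic. Define
$$d(h)=\tfrac12(1-q_0)\langle\bar Y_1^2,\bar f_1\rangle_h.$$
By (5), $d$ extends continuously to $h=0$. Integration by parts, (7) and $\Phi(0)=0$ give
$$d(0)=(1-q_0)\int_0^1\bar Y_1\,\big(\Phi(\bar f_1)\big)'=-s\int\Phi\phi\,d\nu<0.$$
Fix $h_1\in(0,\frac12)$ such that $d<0$ on $[0,h_1]$.

*c) The second signal.* This signal corrects the sign for $h\ge h_1$. The function $\phi$ takes both signs, so it has a zero $u_0$. Define the antisymmetric function
$$\omega(u,u')=(u'-u_0)\phi(u)-(u-u_0)\phi(u').$$

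There are $u_1,u_2$ with $\phi(u_1)\phi(u_2)<0$ and $\omega(u_1,u_2)<0$. Otherwise antisymmetry makes $\omega$ vanish on all pairs where $\phi$ has opposite signs. Then $\phi(u)/(u-u_0)$ equals a single nonzero constant wherever $\phi(u)\neq0$. By continuity, this ratio is constant on each side of $u_0$. Since $\phi$ takes both signs, the ratio is that nonzero constant on both sides. So $\phi$ is affine, contradicting (6).

Let $f$ be measurable and $1$-periodic, with values in $[0,2]$ and $\int_0^1\phi(f)=0$. Set $Y_f(\theta)=\int_0^\theta\phi(f)$. Then
$$2Y_f(\theta)-Y_f(\theta+h)-Y_f(\theta-h)=\int_0^h\big[\phi(f(\theta-a))-\phi(f(\theta+a))\big]\,da.$$
Multiplying by $f(\theta)-u_0$ and integrating yields
$$h^2\langle Y_f,f\rangle_h=\int_0^h\!\!\int_0^1\omega\big(f(\theta),f(\theta+a)\big)\,d\theta\,da.\tag{8}$$

Choose disjoint closed intervals $J_1,J_2\subset(0,h_1)$ of positive length, with $J_1$ to the left of $J_2$ and $|J_1|\phi(u_1)+|J_2|\phi(u_2)=0$. Let $f$ equal $u_j$ on $J_j$ and $u_0$ elsewhere in $[0,1]$. For $a\le\frac12$, the inner integral in (8) equals $\omega(u_1,u_2)|J_1\cap(J_2-a)|$. So (8) is nonpositive for all $h\le\frac12$, and it equals $\omega(u_1,u_2)|J_1||J_2|<0$ for $h\ge h_1$. We can therefore fix $K>0$ such that
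$$\sup_{0<h\le1/2}\big[d(h)+K\langle Y_f,f\rangle_h\big]<0.$$

We now smooth $f$. Let $\chi\colon\mathbb R\to[0,1]$ be even, $C^1$ and supported in $[-\frac12,\frac12]$. With $\theta_j$ the midpoint of $J_j$, define a periodic signal on $[0,1]$ by
$$f_2^b(\theta)=u_0+(u_1-u_0)\,\chi\Big(\frac{\theta-\theta_1}{b|J_1|}\Big)+(u_2-u_0)\,\chi\Big(\frac{\theta-\theta_2}{|J_2|}\Big).$$
Fix $0<b_-<1<b_+$ so that, for $b\in[b_-,b_+]$, the two pulses lie in $(0,h_1)$ and are at distance at least some $h_0>0$.

Let $\chi$ approach the indicator of $[-\frac12,\frac12]$ in $L^1$. The function $B_2(b)=\int_0^1\phi(f_2^b)$ is affine, with slope tending to $|J_1|\phi(u_1)\ne0$, and its zero $b_0$ tends to $1$. Hence $\bar f_2=f_2^{b_0}$ tends to $f$ in $L^1$, and the right side of (8) converges uniformly in $h$.

For $h\le h_0$, the right side of (8) is exactly zero for both $f$ and $\bar f_2$. Indeed, only pairs within the same pulse contribute, and the reflection $\theta\mapsto2\theta_j-\theta-a$ exchanges the arguments of $\omega$. We may thus fix $\chi$ so that $B_2$ has nonzero slope, $b_0\in(b_-,b_+)$, and, with $\bar Y_2=Y_{\bar f_2}$,
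$$\sup_{0<h\le1/2}\big[d(h)+K\langle\bar Y_2,\bar f_2\rangle_h\big]<0.\tag{9}$$

*d) A periodic response.* Take a period $\sigma>0$ and integers $N,n$ such that $\sigma$ and
$$\eta=\frac1N+\frac N{n\sigma}$$
are small. In this step, implied constants do not depend on $\sigma$, $N$ or $n$.

Label $2N$ strategies by $(j,l)\in\{1,2\}\times\mathbb Z/N\mathbb Z$, and let the others be idle. For $(q,b)\in[0,q_+]\times[b_-,b_+]$, write $f_1=f_1^q$ and $f_2=f_2^b$. Prescribe the payoffs
$$\rho_{j,l}(t)=f_j(t/\sigma+l/N),$$
with payoff $0$ for idle strategies. We seek a periodic solution of $\dot x=v(x,\rho(t))$.

Set $M_1=1-q-K\sigma$ and $M_2=K\sigma$. For $w\in[-1,1]^{2N}$, start from
$$x_{j,l}(0)=M_j\,\frac{e^{w_{j,l}}}{\sum_{l'}e^{w_{j,l'}}},$$
with total idle mass $q$. On $[0,\sigma/N]$, Lemma 1 gives $\|x\|_\infty=O(1/N)$ and $1/x_{j,l}=O(N/\sigma)$. Writing $\alpha(t)=\sum_ix_i(t)\delta_{\rho_i(t)}$, the same lemma then gives
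$$\frac d{dt}\log x_{j,l}=G(\rho_{j,l}(t),\alpha(t))+O(\eta).\tag{10}$$
Therefore $\gamma_{j,l}=\log\big(x_{j,l}(\sigma/N)/x_{j,l}(0)\big)$ is $O(\sigma/N)$. Put $\Gamma_j=\sum_l\gamma_{j,l}$, and define
$$\begin{aligned}\tilde w_{j,l}&=\sum_{0\le l'<l}\gamma_{j,l'}-\frac lN\Gamma_j\qquad(0\le l<N),\\ \tilde q&=\operatorname{proj}_{[0,q_+]}(q-\Gamma_1),\\ \tilde b&=\operatorname{proj}_{[b_-,b_+]}\big(b-\operatorname{sign}(B_2')\,\Gamma_2\big).\end{aligned}$$
Since $\tilde w=O(\sigma)$, this is a continuous map of $[-1,1]^{2N}\times[0,q_+]\times[b_-,b_+]$ into itself. By Brouwer's theorem it has a fixed point. There $w=O(\sigma)$, and for every $l$ modulo $N$,
$$x_{j,l}(\sigma/N)=e^{\Gamma_j/N}x_{j,l+1}(0).\tag{11}$$

At the fixed point, $x_{j,l}(t)=(1+O(\sigma))M_j/N$ on $[0,\sigma/N]$. By (7) and a Riemann sum estimate,
$$d_{\rm BL}(\alpha(t),\alpha_0)=O(\sigma+1/N).\tag{12}$$
Integrating (10) and summing over $l$ gives
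$$\Gamma_1=\sigma\big[B_1(q)+O(\sigma+\eta)\big],\qquad\Gamma_2=\sigma\big[B_2(b)+O(\sigma+\eta)\big].$$

The map thus moves $b_-$, $b_+$ and $q_+$ strictly inward, so the fixed point takes none of these values. It follows that $\Gamma_2=0$, and that $\Gamma_1=0$ if $q>0$. If $q=0$, the fixed-point equation gives $\Gamma_1\ge0$. But (11) and conservation of mass give $e^{\Gamma_1/N}M_1+M_2\le1=M_1+M_2$, so again $\Gamma_1=0$. In particular,
$$(q,b)=(q_0,b_0)+O(\sigma+\eta).\tag{13}$$

Advancing time by $\sigma/N$ now has the same effect, on both the initial state and the payoffs, as shifting $l$ by one. By symmetry and uniqueness,
$$x_{j,l}(t)=\frac1NX_j(t/\sigma+l/N)$$
for $1$-periodic $C^1$ functions $X_j=(1+O(\sigma))M_j$. The estimates (10) and (12) therefore hold at all times.

*e) Monotonicity of the response.* For $h\in(0,\frac12]$, let
$$D(t,h)=h^{-2}\big(x(t+\sigma h)-x(t)\big)^\top\big(\rho(t+\sigma h)-\rho(t)\big).$$
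We claim that for every sufficiently small $\sigma$ there is $c>0$ such that, whenever $\eta$ is sufficiently small,
$$D(t,h)\le-c\quad\text{for all }t\text{ and }h.\tag{14}$$

Fix $\sigma$, and take any sequence of the above solutions with $\eta\to0$. By (10) and the Arzelà–Ascoli theorem, there is a subsequence along which $(q,b)$ converges and the $X_j$ converge uniformly. The signals $f_j$ then converge in $C^1$. By Riemann sums, $\alpha(t)$ converges, uniformly in $t$, to a measure $\alpha$ that does not depend on time. Now (10) shows that the $X_j$ converge in $C^1$. Keeping the same letters for the limits,
$$X_j=m_je^{\sigma Y_j},\qquad Y_j(\theta)=\int_0^\theta G(f_j,\alpha),\qquad m_j=(1+O(\sigma))M_j,$$
where each $Y_j$ is periodic.

The quantity $D(t,h)$ is an $N$-point Riemann sum of products of difference quotients. Difference quotients are averages of derivatives, so by $C^1$ convergence they are bounded and equicontinuous, uniformly in $h$. Hence $D(t,h)$ converges, uniformly in $(t,h)$, to
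$$D_\infty(h)=\langle X_1,f_1\rangle_h+\langle X_2,f_2\rangle_h.$$

Since $f_1$ is even, $Y_1$ is odd. Only the even part $m_1\cosh(\sigma Y_1)$ of $X_1$ contributes to the first term. Expanding in $C^1$ and using (5),
$$\frac{D_\infty(h)}{\sigma^2}=\frac{m_1}2\langle Y_1^2,f_1\rangle_h+\frac{m_2}\sigma\langle Y_2,f_2\rangle_h+O(\sigma).$$

Now let $\sigma\to0$. By (12) and (13), $f_j\to\bar f_j$ and $Y_j\to\bar Y_j$ in $C^1$, while $m_1\to1-q_0$ and $m_2/\sigma\to K$. These convergences are uniform over all subsequential limits. By (5), the right side converges uniformly in $h$ to the expression in (9).

So, for each small $\sigma$, there is $c>0$ such that every subsequential limit has $D_\infty\le-2c$. A sequence with $\eta\to0$ that violated (14) would contradict this. The claim follows.

*f) Completing the proof.* Fix a small $\sigma$ and then a large $N$. Then (14) holds for all large $n$. Because $g(0)=2$, we may take $N$ so large that $\max_i\rho_i(t)\ge1$ at all times. By (12) and $s<\frac14$, we may also arrange that $x(t)^\top\rho(t)\le\frac34$.

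It remains to realize $\rho(t)$ as $F(x(t))$. We use the link between monotone maps and contractions due to Minty [14]. We also use Kirszbraun's theorem [15]: a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.

Let $\xi(t),p(t)\in\mathbb R^{2N}$ be the non-idle parts of $x(t),\rho(t)$. Consider two times at distance $\sigma h$ modulo $\sigma$, where $h\le\frac12$. The corresponding values satisfy
$$(\xi-\xi')^\top(p-p')\le-ch^2,\qquad\|\xi-\xi'\|_2\le\Lambda h,\qquad\|p-p'\|_2\le\Lambda h,$$
with $\Lambda$ independent of $n$. With $a=c/\Lambda^2$, it follows that
$$\|(\xi+ap)-(\xi'+ap')\|_2^2\le\|\xi-\xi'\|_2^2-\frac{c^2h^2}{\Lambda^2}\le\kappa^2\|\xi-\xi'\|_2^2,$$
where $\kappa=(1-c^2/\Lambda^4)^{1/2}<1$.

Extend $\xi(t)\mapsto\xi(t)+ap(t)$ to a $\kappa$-Lipschitz map $H$ on $\mathbb R^{2N}$, and set $Q=(H-\mathrm{id})/a$. Then $Q$ is $2/a$-Lipschitz, $Q(\xi(t))=p(t)$, and for all $\xi,\xi'\in\mathbb R^{2N}$,
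$$(\xi-\xi')^\top(Q(\xi)-Q(\xi'))\le-\frac{1-\kappa}a\|\xi-\xi'\|_2^2.$$

Define the non-idle payoffs of $F$ by applying $Q$ to the non-idle shares. For idle $i$, let $F_i(x)$ be the average idle share minus $x_i$. The idle coordinates contribute to $(x-y)^\top(F(x)-F(y))$ minus the squared norm of the centered idle part of $x-y$. The mean of that part is determined linearly by the non-idle part, because $x-y$ sums to zero. Hence $F$ is strongly stable.

The Lipschitz constant of $F$ does not depend on $n$, and $F(x(t))=\rho(t)\in[0,2]^n$. So $F$ is $L$-regular with $L$ independent of $n$. The periodic curve $x(t)$ solves (1), is nonconstant by (14), and has gap at least $\frac14$. ∎

### D. Proof of Theorem 2

Theorem 3 covers non-affine protocols with $G(1,\delta_0)>0$. Two cases remain. Constants below depend only on the protocol.

*a) Protocols with $G(1,\delta_0)\le0$.* Take $F\equiv e_1$, $A=\{1\}$ and $x_1(0)=0$. The gap is $1-x_1$. We have $\|x\|_\infty\le x_1+2/n$ and $d_{\rm BL}(\alpha,\delta_0)\le x_1$. Lemma 1 gives
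$$\dot x_1\le G(1,\delta_0)\,x_1+C(x_1^2+1/n).$$
While $x_1\le n^{-1/2}$, this is at most $2C/n$. So $x_1\le n^{-1/2}$ until time $\sqrt n/(2C)$.

If $G(1,\delta_0)<0$, the same inequality gives $\dot x_1\le C/n$ while $x_1$ is below a fixed positive constant. This yields a time of order $n$. If the protocol is payoff-only with $k=1$, then $G$ is affine in $\alpha$, and (4) gives
$$G(1,\alpha)=(1-x_1)G(1,\delta_0)+x_1G(1,\delta_1)\le0.$$
Lemma 1 again gives $\dot x_1\le C/n$.

*b) Affine protocols with $G(1,\delta_0)>0$.* Let $N=\lceil\sqrt n\rceil$ and $\eta=n^{-1/2}$. If the protocol is payoff-only, take instead $N=1$ and $\eta=1/n$. Let $A$ consist of three groups of $N$ strategies, and let $y_j$ be the total share of group $j\in\mathbb Z/3\mathbb Z$. Give each strategy in group $j$ the payoff $1+y_{j+1}-y_{j+2}$, and give idle strategies payoff $0$. This game is $2$-regular. It is stable because its linear part is antisymmetric.

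Start with equal shares within each group, so that $\|x(t)\|_\infty\le1/N$ for large $n$. Write $G(u,\alpha)=G(1,\alpha)+\kappa(\alpha)(u-1)$. Summing Lemma 1 over a group gives
$$\dot y_j=y_j\big[G(1,\alpha)+\kappa(\alpha)(y_{j+1}-y_{j+2})\big]+O(\eta).$$

Put $Z=y_1+y_2+y_3$, $p_j=y_j/Z$ and $W=p_1p_2p_3$. Start with $Z=1$ and $W=\frac12\cdot12^{-3}$. The $y_j$ stay positive, and the terms containing $\kappa$ cancel in
$$\dot Z=Z\,G(1,\alpha)+O(\eta),\qquad\frac{\dot W}W=O\Big(\frac\eta{\min_jy_j}\Big).$$

Since $d_{\rm BL}(\alpha,\delta_0)\le2Z$, there is $Z_0\in(0,1)$ such that $G(1,\alpha)\ge G(1,\delta_0)/2$ when $Z=Z_0$. For large $n$ we have $\dot Z>0$ at that level, so $Z\ge Z_0$ at all times. As $\min_jy_j\ge ZW$, it follows that $\dot W=O(\eta)$. Hence, for some $c>0$, we have $W\le12^{-3}$ on $[0,c/\eta]$, and so $\min_jp_j\le\frac1{12}$ there.

If, say, $p_3\le\frac1{12}$, then
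$$2(p_2-p_3)+(p_1-p_2)=1-3p_3\ge\tfrac34.$$
So $m=\max_j(p_{j+1}-p_{j+2})\ge\frac14$, and the other cases are cyclic shifts of this one. Finally $x^\top F(x)=Z$, so
$$\operatorname{Gap}(x)=1-Z+Zm\ge m\ge\tfrac14.\qquad∎$$

### E. Proof of Corollary 1

If statement 2 holds, apply Theorem 1 with $\tau=\epsilon/2$ at time $c_nt$.

Conversely, suppose statement 1 holds. For large $n$, take the games and solutions $x_n$ that Theorem 2 provides for that protocol. Choice mobility gives a time $t>0$ such that
$$\|x_n(c_nt)-\bar x_n\|_1<\frac{1/4-\epsilon}{3L}\quad\text{for all }n.$$
Then $\operatorname{Gap}(x_n(c_nt))<\frac14$, which forces $c_nt>c\sqrt n$ for all large $n$. ∎

### F. Proof of Proposition 1

The flow from $i$ to $j$ is $x_i(x_j+1/n)(F_j-F_i)_+$. The weights $x_i(x_j+1/n)$ sum to $2$, so the Cauchy–Schwarz inequality gives
$$\dot\Psi=\sum_{i,j}x_i\Big(x_j+\frac1n\Big)(F_j-F_i)_+^2\ge\frac18\|\dot x\|_1^2.$$

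Suppose $\operatorname{Gap}(x(t_0))\ge\epsilon$, and let $i$ be a best reply at $t_0$. While $\|x(t)-x(t_0)\|_1\le\epsilon/(10L)$, we have $F_i-x^\top F\ge0.7\epsilon$ and $F_j-F_i\le0.2\epsilon$ for all $j$. Therefore
$$\dot x_i\ge\Big(x_i+\frac1n\Big)(F_i-x^\top F)-0.2\epsilon x_i\ge\frac\epsilon2\Big(x_i+\frac1n\Big).$$
Since $x_i+1/n<2$, this cannot last for time $t_*=2\epsilon^{-1}\log(2n)$. So the state moves by $\epsilon/(10L)$ within time $t_*$, and $\Psi$ increases by at least $\epsilon^2/(800L^2t_*)$ on $[t_0,t_0+t_*]$.

The oscillation of $\Psi$ on the simplex is at most $2L$. Hence the first integer $m\ge0$ with $\operatorname{Gap}(x(mt_*))<\epsilon$ satisfies $m\le1600L^3t_*/\epsilon^2$. Multiplying by $t_*$ gives the bound. ∎
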